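\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\def\b{\mathbf{b}}
\def\D{\mathbf{D}}
\def\E{\mathbf{E}}
\def\F{\mathbf{F}}
\def\H{\mathbf{H}}
\def\K{\mathbf{K}}
\def\M{\mathbf{M}}
\def\P{\mathbf{P}}
\def\Q{\mathbf{Q}}
\def\R{\mathbf{R}}
\def\U{\mathbf{U}}
\def\V{\mathbf{V}}
\def\W{\mathbf{W}}
\def\Y{\mathbf{Y}}
\def\bo{\mathbf{1}}
\def\id{\mathbb{I}}
\def\mus{\mu_{\textup{single}}}
\def\muc{\mu_{\textup{class}}}
\DeclareMathOperator{\tr}{tr}

\title{Neural (Tangent Kernel) Collapse from a Single Trace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Seleznova, Weitzner, Giryes, Kutyniok and Chou states that gradient flow on the mean squared error leads to Neural Collapse (NC) if the Neural Tangent Kernel (NTK) is block-structured, the features are centered, and an invariant of the flow is zero. We give a short, self-contained proof. The invariant is a multiple of $\W^\top\W-\H\K^{-1}\H^\top$, where $\W$ is the classifier, $\H$ holds the features and $\K$ is the matrix of the features kernel. With this formula, one square root and one trace show that every feature vector approaches a fixed multiple of the weight vector of its class. No end-of-training approximation and no analysis of a nonlinear differential equation is needed. We also observe that the original hypotheses cannot all hold exactly. Our proof works under weaker ones, which we show can be satisfied.
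\end{abstract}

\section{Introduction}
Trained deep neural networks (DNNs) reflect the class labels both in the geometry of their features and in the correlations of their gradients. Seleznova et al.~\cite{swgkc} derived the first effect from an idealized form of the second. This paper simplifies their derivation.

\paragraph{Neural Collapse.} Papyan, Han and Donoho \cite{phd} observed that, late in training, the last-layer features of each class gather at one point. After centering, these points are the vertices of a regular simplex, and the rows of the classifier point to the same vertices.

\paragraph{NTK Alignment.} The NTK \cite{jgh} records how a gradient step on one sample moves the output on another. In finite networks it tends to align with the labels \cite{baratin}. In \cite{swgkc} this is modeled by a kernel that only sees whether two samples are equal, share a class, or belong to different classes. The main result there, Theorem~5.2, obtains NC in this model. Its proof passes to an ``end of training'' phase, in which the class means of the residuals are treated as exactly zero. It then finds a second invariant, uses it to decouple the equations, and studies a quadratic matrix differential equation in the eigenbasis of that invariant. This gives variability collapse, on which the argument for the remaining properties depends. We ask: \textit{How much of the dynamics does one need to know to prove NC?}

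\paragraph{Contribution.} It suffices to know that the residual tends to zero and that the invariant is zero.
\begin{itemize}
\item We write the dynamics and the invariant in terms of the kernel matrix $\K$ in Sections~\ref{sec:dyn} and~\ref{sec:inv}. Conservation of the invariant becomes a one-line check.
\item We prove the whole of \cite[Theorem~5.2]{swgkc}, stated in Section~\ref{sec:nc}. The first two steps, which locate the bias and take a matrix square root, also occur in \cite{swgkc}. The third is a trace computation. It replaces the entire end-of-training analysis, and it gives variability collapse, the simplex of class means and self-duality together.
\item We show in Appendix~\ref{app:relax} that the original hypotheses are incompatible when read exactly. Our proof does not exploit this. It uses the block structure of the full NTK only to make the loss vanish, and the hypotheses that remain are met by trajectories that do not start collapsed.
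\end{itemize}
The proofs are in Appendix~\ref{app:proofs} and use no result of \cite{swgkc}. Appendix~\ref{app:related} discusses earlier work.

\section{Preliminaries}
We keep the setting and notation of \cite{swgkc}. There are $C\ge2$ classes and $N=mC$ training inputs $x_1,\dots,x_N$, sorted by class, and $x_1^c,\dots,x_m^c$ are those of class $c$. The matrix $\Y=\id_C\otimes\bo_m^\top$ of one-hot labels satisfies
\begin{equation}\label{eq:Y}
\Y\Y^\top=m\id_C,\qquad \bo_C^\top\Y=\bo_N^\top,\qquad \Y\bo_N=m\bo_C .
\end{equation}
The network is $f(x)=\W h(x)+\b$, where the feature map $h$ has its own parameters and takes values in $\mathbb{R}^n$, $n>C$. We put $\H:=[h(x_1),\dots,h(x_N)]$ and write $w_c$ for the $c$th column of $\W^\top$. The mean of the features is $\langle h\rangle$, and their mean over class $c$ is $\langle h\rangle_c$. The centering projection is
\[
\P:=\id_C-\tfrac1C\bo_C\bo_C^\top .
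\]

\subsection{Neural Collapse}
Let $\M\in\mathbb{R}^{n\times C}$ have as columns the vectors $\langle h\rangle_c-\langle h\rangle$, each scaled to unit length. NC consists of four statements about the limit $t\to\infty$.
\begin{itemize}
\item[\bf(NC1)] \textbf{Variability collapse:} $h(x_i^c)-\langle h\rangle_c\to0$ for all $i$ and $c$.
\item[\bf(NC2)] \textbf{Simplex structure:} the differences between the lengths $\|\langle h\rangle_c-\langle h\rangle\|_2$ tend to zero, and $\M^\top\M\to\frac{C}{C-1}\P$.
\item[\bf(NC3)] \textbf{Self-duality:} $\M/\|\M\|_F-\W^\top/\|\W\|_F\to0$.
\item[\bf(NC4)] \textbf{Nearest class center rule:} for $z=h(x)$, the rule $\operatorname{argmax}_c(\W z+\b)_c$ approaches the rule $\operatorname{argmin}_c\|z-\langle h\rangle_c\|_2$.
\end{itemize}
Since $\operatorname{argmax}$ is discontinuous at ties, we prove (NC4) at the level of scores. We find $s>0$ and a function $g$, both independent of $c$ and $t$, such that
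\begin{equation}\label{eq:nc4}
(\W z+\b)_c=g(z)-\tfrac s2\|z-\langle h\rangle_c\|_2^2+o(1)\,(1+\|z\|_2)\qquad\text{uniformly in }z\in\mathbb{R}^n .
\end{equation}
Thus the two rules are identical, ties included, at every limit point of the weights, biases and class means. Moreover, for each $\delta>0$ they agree from some time on at all $z$ whose smallest squared distance to a class mean is below the others by $\delta(1+\|z\|_2)$.

\subsection{Neural Tangent Kernel}
Let $J_f(x)$ and $J_h(x)$ be the Jacobians of $f(x)$ and $h(x)$ with respect to all trainable parameters. The NTK and the features kernel are
\[
\Theta(x,x'):=J_f(x)J_f(x')^\top\in\mathbb{R}^{C\times C},\qquad
\Theta^h(x,x'):=J_h(x)J_h(x')^\top\in\mathbb{R}^{n\times n}.
\]

\subsection{Classification with MSE Loss}
For $t\in[0,\infty)$ the parameters follow the gradient flow of the mean squared error (MSE) loss
\begin{equation}\label{eq:R}
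\mathcal{L}=\tfrac12\|\R\|_F^2,\qquad \R=[r_1,\dots,r_N]:=\W\H+\b\bo_N^\top-\Y .
\end{equation}

\section{Block Structure of the Kernels}
The model of alignment in \cite{swgkc} is the following. Its constants do not depend on time.

\begin{definition}[Block structure]
A matrix-valued kernel is block-structured with values $\lambda_1>\lambda_2>\lambda_3\ge0$ if it equals $\lambda_1\id$ on pairs of equal inputs, $\lambda_2\id$ on pairs of distinct inputs of one class, and $\lambda_3\id$ on all other pairs.
\end{definition}

\begin{assumption}\label{ass}
\textup{(i)} $\Theta$ is block-structured with values $(\gamma_d,\gamma_c,\gamma_n)$. \textup{(ii)} $\Theta^h$ is block-structured with values $(\kappa_d,\kappa_c,\kappa_n)$.
\end{assumption}

Put $\mus:=\kappa_d-\kappa_c$ and $\muc:=\mus+m(\kappa_c-\kappa_n)$. Part (ii) says that $\Theta^h(x_i,x_j)=\K_{ij}\id_n$, where
\[
\K:=\mus\id_N+(\kappa_c-\kappa_n)\Y^\top\Y+\kappa_n\bo_N\bo_N^\top\succeq\mus\id_N\succ0 .
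\]
Likewise, part (i) says that $\Theta(x_i,x_j)=\boldsymbol\Gamma_{ij}\id_C$ for a matrix $\boldsymbol\Gamma\succeq(\gamma_d-\gamma_c)\id_N$. By \eqref{eq:Y},
\begin{equation}\label{eq:YK}
\Y\K=\K_1\Y,\qquad\text{where }\K_1:=\muc\id_C+\kappa_nm\bo_C\bo_C^\top .
\end{equation}
Hence $\Y\K^{-1}\Y^\top=m\K_1^{-1}$. Since $\P\K_1=\muc\P$, we obtain
\begin{equation}\label{eq:key}
\P\Y\K^{-1}\Y^\top=s^2\P,\qquad\text{where }s:=\sqrt{m/\muc}.
\end{equation}

\section{Dynamics in Matrix Form}\label{sec:dyn}
The two parts of the assumption have separate roles: the first makes the loss vanish, and the second determines how the features move. The next statement is a compact form of what we need from \cite[Section~4]{swgkc}. See Appendix~\ref{app:dyn} for its proof.

\begin{proposition}\label{prop:dyn}
Assumption~\ref{ass}\textup{(i)} implies $\R\to0$. Assumption~\ref{ass}\textup{(ii)} implies
\begin{equation}\label{eq:dyn}
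\dot\H=-\W^\top\R\K,\qquad \dot\W=-\R\H^\top,\qquad \dot\b=-\R\bo_N .
\end{equation}
\end{proposition}

\section{A Zero Invariant Forces Neural Collapse}

\subsection{Features Decomposition}
The theorem of \cite{swgkc} is phrased in coordinates that separate class means from within-class variation. We need them only to match its statement. Let the columns of $\Q_2\in\mathbb{R}^{N\times(N-C)}$ be an orthonormal basis of $\ker\Y$, and set
\[
\H_1:=\tfrac1m\H\Y^\top=[\langle h\rangle_1,\dots,\langle h\rangle_C],\qquad
\H_2:=\tfrac1{\sqrt m}\H\Q_2,\qquad
\R_1:=\W\H_1+\b\bo_C^\top-\id_C .
\]

\subsection{Invariant}\label{sec:inv}
With $\alpha:=\kappa_nm/(\muc+C\kappa_nm)$, the invariant of \cite{swgkc} is
\begin{equation}\label{eq:E}
\E:=\frac1m\W^\top\W-\frac1{\muc}\H_1(\id_C-\alpha\bo_C\bo_C^\top)\H_1^\top-\frac1{\mus}\H_2\H_2^\top .
\end{equation}
Its last two terms are the two blocks of a single quadratic form, as we verify in Appendix~\ref{app:inv}.

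\begin{proposition}\label{prop:inv}
Under Assumption~\ref{ass}\textup{(ii)},
\begin{equation}\label{eq:system}
\begin{aligned}
\dot\H_1&=-\W^\top\R_1(\muc\id_C+\kappa_nm\bo_C\bo_C^\top),\qquad & \dot\H_2&=-\mus\W^\top\W\H_2,\\
\dot\W&=-m(\R_1\H_1^\top+\W\H_2\H_2^\top), & \dot\b&=-m\R_1\bo_C .
\end{aligned}
\end{equation}
The matrix $\E$ is constant in time and satisfies
\begin{equation}\label{eq:EK}
m\E=\W^\top\W-\H\K^{-1}\H^\top .
\end{equation}
\end{proposition}

\subsection{Neural Collapse}\label{sec:nc}
The first paragraph of the following theorem is \cite[Theorem~5.2]{swgkc}. Both paragraphs are proved at once in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, training obeys \eqref{eq:system}. If also $\langle h\rangle=0$ and $\E=0$ along the trajectory, then \textup{(NC1)--(NC4)} hold.

This remains true when part \textup{(i)} of the assumption is replaced by its consequence $\R\to0$. In both cases, with $s=\sqrt{m/\muc}$,
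\begin{equation}\label{eq:limits}
\b\to\tfrac1C\bo_C,\qquad \W\W^\top\to s\P,\qquad s\H-\W^\top\Y\to0 .
\end{equation}
\end{theorem}

The last limit says that $s\,h(x_i^c)-w_c\to0$ for every sample. To prove it, we measure $s\H-\W^\top\Y$ in the norm defined by $\K^{-1}$. Because $\E=0$, the squared norm depends only on $\W\H$ and $\W\W^\top$, whose limits are easy to find. The remarks below show that the approach also yields two extensions noted in \cite{swgkc}.

\medskip\noindent
\textbf{(1) Proportional terms in the invariant:} The condition $\E=0$ can be weakened to $\W^\top\W-a\H\K^{-1}\H^\top\to0$ for some $a>0$. Replace $\K$ by $\K/a$ and $s^2$ by $as^2$ in the proof. Then \eqref{eq:square} acquires an error $o(\|\W\|_F^2)$. Its left side has size of order $\|\W\|_F^4$, so $\W$ is bounded and the error is $o(1)$. The error in \eqref{eq:trace} is $o(1)$ as well.

\medskip\noindent
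\textbf{(2) Variability collapse alone:} Suppose only that $\E\succeq0$ and $\R\to0$. Since $\alpha<1/C$, \eqref{eq:E} gives $\H_2\H_2^\top\preceq\frac{\mus}{m}\W^\top\W$, and so $(\H_2^\top\H_2)^2\preceq\frac{\mus}{m}(\W\H_2)^\top\W\H_2$. As $\W\H_2=\R\Q_2/\sqrt m\to0$, we get $\H_2\to0$, which is (NC1).

\section{Conclusions}
In the block-structured model, NC is an algebraic consequence of a vanishing residual, centered features and a zero invariant. The order in which the components of the error decay is irrelevant. Once $\R\to0$ and $\W^\top\W=\H\K^{-1}\H^\top$ are known, the only facts used about $\K$ are positive definiteness and \eqref{eq:key}.

\section{Limitations and Future Work}
Parts (i) and (ii) of Assumption~\ref{ass} cannot both hold exactly along a centered trajectory with $\E=0$ (Proposition~\ref{prop:incompatible}). The version of Theorem~\ref{thm:main} that applies to actual trajectories is therefore its second paragraph. Appendix~\ref{app:relax} gives a finite-time criterion for its hypothesis $\R\to0$, together with examples. As in \cite{swgkc}, we assume a constant features kernel, exact centering and balanced classes, and we do not explain why a network should meet these conditions. It would be useful to control the drift of \eqref{eq:EK} when $\K$ changes during training.

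\appendix

\section{Related works}\label{app:related}

\paragraph{NC and the NTK.} The model, the invariant and the theorem are due to Seleznova et al.~\cite{swgkc}, and theirs is the only earlier proof we know. Steps~1 and~2 below adapt their computation of $\b$ and $\W\W^\top$. In \cite{swgkc} that computation comes after (NC1), since it needs $\H_2\to0$. Formula \eqref{eq:EK} lets us do it first. Step~3 then replaces the end-of-training approximation, the second invariant, its eigendecomposition, the differential equation for $\H_2\H_2^\top$, and a second square root for $\H_1^\top\H_1$.

\paragraph{NC with MSE loss.} For $s=\sqrt m$, the limiting relations in \eqref{eq:limits} are the \emph{strong neural collapse} of Mixon, Parshall and Pi \cite{mpp}. Our passage from \eqref{eq:limits} to (NC1)--(NC4) is an asymptotic version of their Lemma~1. They prove convergence on an invariant subspace where $s\H=\W^\top\Y$ holds from the start. The idea that interpolation and balancedness imply collapse, with no further reference to the dynamics, appears in Jacot et al.~\cite{jswm}. Their networks have no biases. Their argument applies the pseudoinverse of $\W$ and needs a lower bound on its $C$th singular value, which here tends to zero. Global minimizers of the regularized loss with unconstrained features are studied in \cite{mmm,tb,zhou}, where balancedness comes from the regularization.

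\paragraph{Linear networks and matrix factorization.} In the variables $\W$ and $\H\K^{-1/2}$, formula \eqref{eq:EK} is the familiar conserved quantity of linear networks \cite{ach,dhl,smg}. Recovering $\W\W^\top$ as a root of an end-to-end matrix is also standard there \cite{ach}. Step~3 completes a square as in the usual proof of the nuclear norm bound $2\|AB\|_*\le\|A\|_F^2+\|B\|_F^2$ (see \cite{srj} for the bound). The singular vector argument in Appendix~\ref{app:relax} follows the classical description of critical points of linear networks \cite{bh}. We use none of these works as a black box.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:dyn}}\label{app:dyn}
\begin{proof}
The parameters have velocity $-\sum_jJ_f(x_j)^\top r_j$. Its components along $\W$ and $\b$ are $-\R\H^\top$ and $-\R\bo_N$. By the chain rule,
\[
\dot r_i=-\sum_j\Theta(x_i,x_j)\,r_j,\qquad \dot h(x_i)=-\sum_j\Theta^h(x_i,x_j)\,\W^\top r_j .
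\]
Under (ii), the second equation reads $\dot\H=-\W^\top\R\K$. Under (i), the first reads $\dot\R=-\R\boldsymbol\Gamma$ with a constant $\boldsymbol\Gamma\succ0$, so $\R(t)=\R(0)e^{-t\boldsymbol\Gamma}\to0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:inv}}\label{app:inv}
\begin{proof}
From $\id_N=\frac1m\Y^\top\Y+\Q_2\Q_2^\top$ and $\bo_N^\top=\bo_C^\top\Y$ we get
\[
\H=\H_1\Y+\sqrt m\,\H_2\Q_2^\top,\qquad \R=\R_1\Y+\sqrt m\,\W\H_2\Q_2^\top .
\]
We have $\Y\K=\K_1\Y$, $\Q_2^\top\K=\mus\Q_2^\top$ and $\Y\Q_2=0$. Therefore
\begin{align*}
\R\K&=\R_1\K_1\Y+\sqrt m\,\mus\W\H_2\Q_2^\top, & \R\bo_N&=m\R_1\bo_C,\\
\R\H^\top&=m(\R_1\H_1^\top+\W\H_2\H_2^\top), & \H\K^{-1}\H^\top&=m\bigl(\H_1\K_1^{-1}\H_1^\top+\mus^{-1}\H_2\H_2^\top\bigr).
\end{align*}
The first three formulas turn \eqref{eq:dyn} into \eqref{eq:system}. The fourth gives \eqref{eq:EK}, because $\K_1(\id_C-\alpha\bo_C\bo_C^\top)=\muc\id_C$. Finally, by \eqref{eq:dyn}, the matrices $\W^\top\W$ and $\H\K^{-1}\H^\top$ have the same derivative $-\W^\top\R\H^\top-\H\R^\top\W$.
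\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
The system \eqref{eq:system} has just been derived. In both versions of the theorem we now have
\[
\R\to0,\qquad \H\bo_N=0,\qquad \W^\top\W=\H\K^{-1}\H^\top .
\]
Nothing else about the trajectory will be used.

\begin{proof}[\textbf{The limits \eqref{eq:limits}}]
\emph{Step 1: the bias.} Multiplying the definition of $\R$ by $\bo_N/N$ gives
\begin{equation}\label{eq:bias}
\b=\tfrac1C\bo_C+\tfrac1N\R\bo_N\to\tfrac1C\bo_C,\qquad\text{so}\qquad \W\H=\Y-\b\bo_N^\top+\R\to\P\Y .
\end{equation}

\emph{Step 2: a square root.} By \eqref{eq:key},
\begin{equation}\label{eq:square}
(\W\W^\top)^2=(\W\H)\K^{-1}(\W\H)^\top\to\P\Y\K^{-1}\Y^\top\P=(s\P)^2 .
\end{equation}
The square root is continuous on positive semidefinite matrices, so $\W\W^\top\to s\P$.

\emph{Step 3: a trace.} Let $\D:=s\H-\W^\top\Y$. Expand, use $\tr(\H\K^{-1}\H^\top)=\tr(\W\W^\top)$, and then insert the limits of $\W\H$ and $\W\W^\top$. By \eqref{eq:key} again,
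\begin{equation}\label{eq:trace}
\begin{aligned}
\tr(\D\K^{-1}\D^\top)&=s^2\tr(\W\W^\top)-2s\tr(\W\H\K^{-1}\Y^\top)+\tr(\W\W^\top\Y\K^{-1}\Y^\top)\\
&\to s^3\tr\P-2s^3\tr\P+s^3\tr\P=0 .
\end{aligned}
\end{equation}
Since $\K^{-1}$ is a fixed positive definite matrix, $\D\to0$.
\end{proof}

\begin{proof}[\textbf{(NC1--4)}]
The columns of $\D$ are the vectors $s\,h(x_i^c)-w_c$. They tend to zero, and hence so do their class averages $s\langle h\rangle_c-w_c$. Subtracting gives (NC1).

Since $\W\W^\top\to s\P$, all lengths $\|w_c\|_2$ tend to $\rho:=\sqrt{s(C-1)/C}>0$. So all lengths $\|\langle h\rangle_c\|_2$ tend to $\rho/s$, and, as $\langle h\rangle=0$,
\[
\M-\W^\top/\rho\to0 .
\]
Hence $\M^\top\M\to s\P/\rho^2=\frac{C}{C-1}\P$, which proves (NC2). The same limit proves (NC3), because $\|\M\|_F=\sqrt C$ and $\|\W\|_F\to\rho\sqrt C$.

Lastly, for every $z\in\mathbb{R}^n$,
\[
(\W z+\b)_c+\tfrac s2\|z-\langle h\rangle_c\|_2^2=\tfrac s2\|z\|_2^2+(w_c-s\langle h\rangle_c)^\top z+\bigl(\b_c+\tfrac s2\|\langle h\rangle_c\|_2^2\bigr).
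\]
The coefficient of $z$ tends to zero, and the last bracket tends to $\frac{C+1}{2C}$ for every $c$. This is \eqref{eq:nc4} with $g(z)=\frac s2\|z\|_2^2+\frac{C+1}{2C}$, so (NC4) holds.
\end{proof}

\section{Relaxation of the Assumption on the Full NTK}\label{app:relax}
This appendix is not part of the proof of Theorem~\ref{thm:main}. It explains why the second paragraph of the theorem is needed, and shows that its hypotheses can be met.

\subsection{Incompatibility of the Exact Assumptions}
\begin{proposition}\label{prop:incompatible}
No trajectory satisfies both parts of Assumption~\ref{ass} together with $\langle h\rangle=0$ and $\E=0$ for all $t\ge0$.
\end{proposition}
\begin{proof}
Separating the parameters of $h$ from $\W$ and $\b$ gives
\[
\Theta(x,x)=\W\Theta^h(x,x)\W^\top+(\|h(x)\|_2^2+1)\id_C .
\]
Under the assumption this reads $\kappa_d\W\W^\top=(\gamma_d-1-\|h(x)\|_2^2)\id_C$, with $\kappa_d>0$. So $\W\W^\top$ is always diagonal and cannot tend to $s\P$, contrary to \eqref{eq:limits}.
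\end{proof}

\subsection{Neural Collapse under the Relaxed Assumption}
We now drop part (i). Condition (b) below is the asymptotic form of the end-of-training condition of \cite{swgkc}, and condition (c) can be checked at a finite time.

\begin{proposition}\label{prop:loss}
Let Assumption~\ref{ass}\textup{(ii)} hold, with $\langle h\rangle=0$ and $\E=0$. The following conditions are equivalent, so each of them implies \textup{(NC1)--(NC4)}:
\[
\textup{(a)}\ \ \R\to0;\qquad\quad \textup{(b)}\ \ \R_1\to0;\qquad\quad \textup{(c)}\ \ \mathcal{L}<m/2\ \text{ at some time}.
\]
\end{proposition}
\begin{proof}
We have $\mathcal{L}=\frac m2(\|\R_1\|_F^2+\|\W\H_2\|_F^2)$, so (a) implies (b) and (c). By \eqref{eq:dyn},
\begin{equation}\label{eq:decay}
-\dot{\mathcal{L}}=\|\R\H^\top\|_F^2+\|\W^\top\R\K^{1/2}\|_F^2+\|\R\bo_N\|_2^2\ge0 .
\end{equation}
To prove (a), it is thus enough to find a sequence of times along which $\mathcal{L}\to0$.

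Assume (b). By \eqref{eq:system}, $\frac{d}{dt}\|\H_2\|_F^2=-2\mus\|\W\H_2\|_F^2$. So $\|\W\H_2\|_F^2$ is integrable and tends to zero along some sequence $t_k\to\infty$. The loss does the same.

Assume (c). Since $\R$ is bounded, the equalities in \eqref{eq:bias} and \eqref{eq:square} show that $\b$, $\W\H$ and $\W$ are bounded. Then $\H$ is bounded because $\E=0$. The right side of \eqref{eq:decay} is integrable, so the trajectory has a limit point at which $\R\H^\top=0$, $\W^\top\R=0$ and $\R\bo_N=0$. At this point $\R=\W\H-\P\Y$, by \eqref{eq:bias}. Suppose that $\R\ne0$ there, and choose $\sigma>0$ and unit vectors $u,v$ with $\R v=\sigma u$ and $\R^\top u=\sigma v$. Then $\W^\top u=0$ and $\H v=0$, so $\P\Y v=-\sigma u$ and $(\P\Y)^\top u=-\sigma v$. It follows that $m\P u=\sigma^2u$, and hence $\sigma^2=m$. This gives $\mathcal{L}\ge m/2$ at the limit point, which contradicts (c).
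\end{proof}

\paragraph{Example.} Let the inputs be the columns of $\K^{1/2}$, and let $h(x)=\V x$ with trainable $\V$. Then Assumption~\ref{ass}(ii) holds and $\H=\V\K^{1/2}$. Take any $\F\in\mathbb{R}^{C\times N}$ with zero row and column sums and $\|\F-\P\Y\|_F^2<m$. Let $\F\K^{-1/2}=\U_1\boldsymbol\Sigma\U_2^\top$ be a compact singular value decomposition, and let $\U_0\in\mathbb{R}^{n\times\operatorname{rank}\F}$ have orthonormal columns. Start the flow at
\[
\W=\U_1\boldsymbol\Sigma^{1/2}\U_0^\top,\qquad \V=\U_0\boldsymbol\Sigma^{1/2}\U_2^\top,\qquad \b=\tfrac1C\bo_C .
\]
As the gradient flow of a nonnegative polynomial, it exists for all $t\ge0$. Initially $\E=0$, $\W\H=\F$ and $\mathcal{L}<m/2$. The initial point lies in the affine space defined by $\bo_C^\top\W=0$, $\H\bo_N=0$ and $\b=\frac1C\bo_C$. On this space $\R=\W\H-\P\Y$ has zero row and column sums. Since $\K\bo_N$ is a multiple of $\bo_N$, the vector field \eqref{eq:dyn} is tangent to the space, and so the features stay centered. Proposition~\ref{prop:loss} now gives $\R\to0$ and NC. For $m\ge2$ we may choose $\F$ with two different columns in one class, and then the features are not collapsed at $t=0$.

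\end{document}
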